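\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lp}{\underline{\pi}}
\def\var{\mathrm{Var}}

\begin{document}

\title{Interval-censored rank regression without spurious roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gehan's rank equation makes the semiparametric accelerated failure time model computable under right censoring, because it is the gradient of a convex function. It has recently been extended to partly interval-censored data and used there for variable selection. We show that this extension is inconsistent, and that no $U$-statistic criterion of any order with a Lipschitz kernel is valid under general interval censoring. We then prove that convexity is not needed. If the unknown error density is log-concave, the Wilcoxon rank equation built on Turnbull's estimator points toward the true coefficient from every parameter value. This holds for any number of visits and any dependence of the visits on the covariates, and it uses only the two visits that bracket the event. Under separation and identifiability conditions, a simple iteration converges at a linear rate from every starting point, even with exponentially many covariates. With smooth visit densities, $O(\log n)$ concave maximizations give an estimator with the oracle property, and one further step attains the semiparametric information bound. Nonsingularity of the slope matrix is a conclusion of the theory. An explicit example shows that the global property can fail without log-concavity.
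\end{abstract}

\section{Introduction}\label{sec1}

The semiparametric accelerated failure time (AFT) model is a linear regression for the logarithm of an event time, with an unknown error distribution. Its main practical difficulty is computational. The profile likelihood and most rank estimating functions are discontinuous and non-monotone in the coefficients, so their large-sample theory describes a maximizer or a root that an algorithm need not find. Under right censoring, the Gehan weight removes this difficulty. It gives a monotone equation \citep{FR94} that is solved by linear programming \citep{Jin03} and is easy to penalize.

In many studies the event is only known to lie between two clinic visits. \citet{Choi25} extended the Gehan function to partly interval-censored (PIC) data by comparing all pairs of subjects whose residual intervals are disjoint. \citet{Seon26} combined this function with induced smoothing and the broken adaptive ridge penalty, and applied it to a cancer trial in which $5.8\%$ of the event times were exact. Their aim is a rank method for interval-censored data that can be computed reliably, selects variables, and gives valid inference. That aim is the subject of this paper.

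Earlier work meets parts of it. \citet{RTA95} proposed score statistics based on an estimated residual distribution, and \citet{HW97} review the likelihood theory. \citet{GZL17} constructed Buckley--James and efficient one-step estimators when a positive fraction of the times is exact. The closest results concern current status data, where each subject has one visit and the residual distribution is estimated by isotonic regression. There, \citet{GH18} proved a global sign inequality for a simple score, and obtained root-$n$ and nearly efficient estimators. The same structure underlies the Isotron algorithm of \citet{KS09} and its sparse version by \citet{Dai21}. These arguments rest on a conditional covariance inequality at a single residual time. They do not extend to bracketing intervals, whose endpoints are selected by the event time and are coupled in the likelihood. With more covariates than subjects, an oracle property under interval censoring is known for the Cox model \citep{Pak24}. We know of no such result for the semiparametric AFT model, and of no algorithm with a global guarantee for bracketing data even in fixed dimension.

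We first show that the Gehan route fails. The PIC Gehan estimator is inconsistent, and changing the kernel or its order cannot give a method that is valid under general interval censoring. Our main result is that a classical rank statistic has the global property that Gehan's was meant to supply. The statistic uses the Wilcoxon scores of \citet{PP72}, computed from the estimator of \citet{T76}. For every log-concave error density, its inner product with $\beta-\beta_0$ is bounded below by a multiple of the squared error of the fitted distribution. The normal, logistic, extreme value, Laplace and exponential densities are all log-concave, and the statistic does not need to know which density is true. The proof rests on an exact identity for monotone paths in the unit square (Lemma~\ref{lem:path}). From it we obtain global linear convergence in high dimension, the oracle property, and an efficient estimator.

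Section~\ref{sec2} presents the model, the algorithm and the theorems. Section~\ref{sec3} works out three examples, and Section~\ref{sec4} discusses the limits of the results. All proofs are in the Supplementary materials at the end of the paper.

\section{Statistical Model}\label{sec2}

\subsection{Gehan regression under interval censoring}\label{ss:gehan}

Let $T$ be the event time and $x$ a $p$-vector of covariates. The AFT model is
\begin{equation}\label{eq:aft}
\log T=x^T\beta_0+\varepsilon ,
\end{equation}
where $\varepsilon$ has unknown distribution function $F_0$ and density $f_0$. A subject has a random number $K\ge1$ of visits, at log times
$$-\infty=W_0<W_1<\dots<W_K<W_{K+1}=\infty .$$
Throughout, $\varepsilon$ is independent of $(x,K,W_1,\dots,W_K)$, while the visits may depend on $x$. We observe $n$ independent copies of $O=(x,U,V)$, where $(U,V]$ is the cell $(W_{k-1},W_k]$ that contains $\log T$. The other visits need not be recorded. The residual endpoints are $u(\beta)=U-x^T\beta$ and $v(\beta)=V-x^T\beta$. In PIC data, some subjects are instead observed exactly, with $U=V=\log T$.

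The estimating function of \citet{Choi25} is, up to scaling,
\begin{equation}\label{eq:gehan}
S_n^{\rm G}(\beta)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n(x_i-x_j)\,I\{v_i(\beta)<u_j(\beta)\}.
\end{equation}
It is the gradient of a convex $U$-statistic criterion. Induced smoothing, as used by \citet{Seon26}, replaces it by $E_Z S_n^{\rm G}(\beta+\Sigma^{1/2}Z)$, where $Z$ is standard normal and $\Sigma\to0$.

\begin{theorem}\label{thm1}
Let $p=1$, $x\in\{0,1\}$ and $K=1$.
\begin{enumerate}[label=(\alph*)]
\item Let $P(x=1)=1/2$, and let each subject be observed exactly with probability $\alpha\in[0,1)$, independently of everything else. Suppose that $0<F_0(W_1-x\beta_0)<1$, and that $W_1-x\beta_0$ is below some constant when $x=1$ and above it when $x=0$. Then there is $\beta^*<\beta_0$ such that, with probability tending to one, the Gehan estimator and its smoothed version are both less than $\beta^*$.
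\item Suppose there are no exact observations. Let $h(\beta;O_1,\dots,O_r)$ be a symmetric measurable kernel that is bounded and Lipschitz in $\beta$ on an open interval $J$, uniformly over bounded visit times. Suppose that $\beta_0$ is a local extremum of $Eh(\cdot\,;O_1,\dots,O_r)$ for every $\beta_0\in J$, every positive log-concave $f_0$, and every smooth compactly supported density of $(x,W_1)$ that is positive on a prescribed bounded set. Then $h$ is constant in $\beta$ on $J$ for almost all $(O_1,\dots,O_r)$.
\end{enumerate}
\end{theorem}

Part (a) shows that independent censoring, smooth visit densities and a positive fraction of exact times do not give the consistency stated in Theorem~1 of \citet{Choi25}. The cause is that two censored subjects with different residual visit times are not equally likely to be ordered in the two directions. Part (b) shows that the whole class of Lipschitz $U$-statistic criteria, convex or not, is unavailable. The prescribed set may be taken large enough to identify $\beta_0$. The rank correlation of \citet{Han87} escapes part (b) because its kernel is discontinuous.

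\subsection{Wilcoxon rank estimation via Turnbull's estimator}\label{ss:method}

Let $\cG$ be the set of nondecreasing functions $G:\re\to[0,1]$, with the conventions $G(-\infty)=0$ and $G(\infty)=1$. For each $\beta$, let $\hat F_\beta$ be any maximizer over $\cG$ of
$$\sum_{i=1}^n\log[G\{v_i(\beta)\}-G\{u_i(\beta)\}].$$
This is Turnbull's estimator. It solves a concave program in at most $2n$ variables, with no bandwidth and no log-concavity constraint. Define
\begin{equation}\label{eq:score}
S_n(\beta)=\frac1n\sum_{i=1}^nx_i\big[1-\hat F_\beta\{u_i(\beta)\}-\hat F_\beta\{v_i(\beta)\}\big].
\end{equation}
For $K=1$ this is the simple score of \citet{GH18}, without truncation. Let $F_\beta$ and $S(\beta)$ be the population versions, in which sample averages are replaced by expectations. We measure the error of a fit $(\beta,G)$ by
$$d^2(\beta,G)=E(e_u^2+e_v^2),\qquad e_u=G\{u(\beta)\}-F_0\{u(\beta_0)\},\quad e_v=G\{v(\beta)\}-F_0\{v(\beta_0)\}.$$

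\begin{theorem}\label{thm2}
Suppose that $f_0$ is log-concave, that $x$ and the finite visit times are bounded, that $EK<\infty$, and that every cell has positive conditional probability. Then, for every $\beta\in\re^p$,
\begin{equation}\label{eq:star}
(\beta-\beta_0)^TS(\beta)\ \ge\ \frac{d^2(\beta,F_\beta)}{6\|f_0\|_\infty}.
\end{equation}
\end{theorem}

By Theorem~\ref{thm2}, every root of $S$ reproduces the true law of the data. At any other $\beta$, a small step in the direction $-S(\beta)$ reduces the distance to $\beta_0$, unless $(\beta,F_\beta)$ already reproduces that law. The constant in \eqref{eq:star} does not involve the dimension, the covariates or the visit process.

This suggests Algorithm~\ref{alg}. Let $\mathbb B_m$ be the set of vectors with at most $m\le p$ nonzero entries and Euclidean norm at most $r_0$. The map $H_m$ keeps the $m$ entries of largest absolute value, and $\Pi$ is the projection onto the ball of radius $r_0$. Without variable selection one takes $m=p$ and stops after line 5.

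\begin{algorithm}[ht]
\caption{Rank iteration for interval-censored data}\label{alg}
\begin{algorithmic}[1]
\Require data, working sparsity $m$, step size $\eta$, number of steps $N$, threshold $\tau_n$
\State Choose any $\beta^{(0)}\in\mathbb B_m$, for example $0$.
\For{$j=0,\dots,N-1$}
\State Compute Turnbull's estimator from the residual intervals at $\beta^{(j)}$.
\State Set $\beta^{(j+1)}=\Pi H_m\{\beta^{(j)}-\eta S_n(\beta^{(j)})\}$.
\EndFor
\State Select $\hat\cS=\{l:|\beta_l^{(N)}|>\tau_n\}$.
\State Repeat lines 1--5 on the covariates in $\hat\cS$, without $H_m$. Call the result $\hat\beta$, with zeros outside $\hat\cS$.
\end{algorithmic}
\end{algorithm}

For efficiency we add one step with estimated scores, using only the selected covariates. Let $\cL$ be the set of $L$-Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$, and put
$$S_n(\beta;\psi)=\frac1n\sum_{i=1}^nx_i\,\frac{\psi[\hat F_\beta\{v_i(\beta)\}]-\psi[\hat F_\beta\{u_i(\beta)\}]}{\hat F_\beta\{v_i(\beta)\}-\hat F_\beta\{u_i(\beta)\}} .$$
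The choice $\psi=\phi$, where $\phi(a)=a(1-a)$, gives \eqref{eq:score}. With $h_n=n^{-1/5}$, let
$$\hat f(t)=\min\Big\{L,\ \frac{\hat F_{\hat\beta}(t+h_n)-\hat F_{\hat\beta}(t-h_n)}{2h_n}\Big\}.$$
Let $\hat\psi\in\cL$ minimize the sum of $[\hat f(t)-\psi\{\hat F_{\hat\beta}(t)\}]^2$ over the finite residual endpoints $t$ at $\hat\beta$. In the spirit of \citet{ZL08}, let $\hat A$ have columns $n^{1/2}\{S_n(\hat\beta+n^{-1/2}{\bf e}_l;\hat\psi)-S_n(\hat\beta;\hat\psi)\}$, where ${\bf e}_l$ are the coordinate vectors. The one-step estimator is
$$\tilde\beta=\hat\beta-\hat A^{-1}S_n(\hat\beta;\hat\psi).$$

\subsection{Asymptotic results}\label{ss:theory}

Let $\cS$ be the support of $\beta_0$ and $s=|\cS|$. We use the following conditions.
\begin{description}
\item[\rm (A1)] The density $f_0$ is log-concave.
\item[\rm (A2)] Given the covariates and the visits, every cell has probability at least $\lp$, where $0<\lp\le1/4$.
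\item[\rm (A3)] $\max_l|x_l|\le C_0$, and $E\exp\{(x^T\theta)^2/C_0^2\}\le2$ for every unit vector $\theta$.
\item[\rm (A4)] $s\le m$, $\|\beta_0\|<r_0$, and there is $\kappa>0$ with $d(\beta,G)\ge\kappa\|\beta-\beta_0\|$ for all $\beta\in\mathbb B_m$ and $G\in\cG$.
\item[\rm (A5)] Given $(x_\cS,K)$, the variables $W_1$, $W_K$ and each consecutive pair of finite visit times have densities on $\re$ or $\re^2$ whose square roots are uniformly Lipschitz.
\end{description}
Condition (A2) is the customary separation of the visits from each other and from the ends of the support. Condition (A4) is quantitative identifiability, as in \citet{Dai21}. It concerns the model and makes no reference to $S_n$. Condition (A5) holds for densities with bounded second derivatives and is used only for the limit distributions. Put
$$\epsilon_n^2=\frac{m\log(np)}n+n^{-2/3}.$$

\begin{theorem}\label{thm3}
Under (A1)--(A4) there are positive constants $c\le C_1$ and $C$, depending only on $f_0,\lp,C_0,\kappa$, with the following property. Let $n\ge3$, $1\le M\le1/\epsilon_n$ and $\delta=M\epsilon_n$. With probability at least $1-C/M$:
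\begin{enumerate}[label=(\alph*)]
\item for all $\beta\in\mathbb B_m$ and all index sets $J$ with $|J|\le3m$,
\begin{gather*}
(\beta-\beta_0)^TS_n(\beta)\ge c\|\beta-\beta_0\|^2-\delta^2,\\
\max\{\|S_n(\beta)_J\|,\ d(\beta,\hat F_\beta)\}\le C_1(\|\beta-\beta_0\|+\delta);
\end{gather*}
\item if $0<\eta\le c/(2C_1^2)$, and either $m=p$ or $m\ge\{1+16/(c\eta)^2\}s$, then for every starting point and every $j$,
$$\|\beta^{(j)}-\beta_0\|\le2r_0(1-c\eta/4)^j+C_\eta\delta,$$
where $C_\eta$ depends only on $c$, $C_1$ and $\eta$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm3}(a) places every approximate root in $\mathbb B_m$ within $O_P(\epsilon_n)$ of $\beta_0$. Part (b) reaches that neighborhood in $O(\log n)$ steps without an initial estimator. Here $s$ and $p$ may both grow with $n$. In particular, $\hat\cS$ is consistent whenever $\epsilon_n\ll\tau_n\le\min_{l\in\cS}|\beta_{0l}|/2$ and $N$ is a large multiple of $\log n$.

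To describe the limit distributions, put $y_u=F_0\{u(\beta_0)\}$, $y_v=F_0\{v(\beta_0)\}$ and $\lambda=f_0\circ F_0^{-1}$. Let $\xi_\psi$ be the residual of $x_\cS\{\psi(y_v)-\psi(y_u)\}/(y_v-y_u)$ after projection in $L^2$ onto the closed span of the scores for $F_0$. Define
$$A=E\,\xi_\phi\xi_\lambda^T,\qquad\Gamma=E\,\xi_\phi\xi_\phi^T,\qquad\mathcal I=E\,\xi_\lambda\xi_\lambda^T.$$
Thus $\mathcal I$ is the efficient information when $\cS$ is known and the error distribution is unrestricted.

\begin{theorem}\label{thm4}
Assume (A1)--(A5) with constants that do not depend on $n$. Let $f_0$, $s\ge1$, $\beta_{0\cS}$ and the joint law of $x_\cS$ and the visits be fixed, and let $m\log(np)=o(n)$. Take a fixed $\eta$ and $m$ as in Theorem~\ref{thm3}(b), $N\ge8\log n/(c\eta)$, and $\tau_n\to0$ with $\tau_n/\epsilon_n\to\infty$. Then $A$ and $\mathcal I$ are nonsingular, and:
\begin{enumerate}[label=(\alph*)]
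\item $P(\hat\cS=\cS)\to1$;
\item $n^{1/2}(\hat\beta_\cS-\beta_{0\cS})\to_dN(0,A^{-1}\Gamma A^{-T})$;
\item for any fixed $L\ge\max(1,\|f_0\|_\infty/\lp)$, $\ n^{1/2}(\tilde\beta_\cS-\beta_{0\cS})\to_dN(0,\mathcal I^{-1})$ and $\hat A\to_P\mathcal I$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm4} gives the oracle property for the output of the algorithm. With $m$ fixed, it requires only $\log p=o(n)$. The matrix $\hat A^{-1}/n$ estimates the covariance of $\tilde\beta_\cS$. For logistic errors $\lambda$ is proportional to $\phi$, so $\hat\beta$ is already efficient.

\subsection{Extension to partly interval-censored data}\label{ss:pic}

Suppose that some subjects are observed exactly, and that $\varepsilon$ is independent of the covariates, the visits and the indicator of exact observation jointly. Give each exact subject an artificial visit schedule, drawn independently of the data, and record the cell containing the event. The resulting data follow the model of Section~\ref{ss:gehan}. Theorems~\ref{thm3} and~\ref{thm4} therefore apply whenever the combined schedules satisfy their conditions, for any fraction of exact times. Efficiency then refers to the coarsened data.

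\begin{remark}
In this setting all the bias in \eqref{eq:gehan} comes from pairs of two censored subjects, as the proof of Theorem~\ref{thm1}(a) shows. Deleting those pairs gives a monotone, unbiased equation for any continuous $F_0$. That equation relies on the exact times and vanishes identically without them.
\end{remark}

\section{Examples}\label{sec3}

\subsection*{Scenario (a): The Gehan estimator can lose the whole effect}
In Theorem~\ref{thm1}(a), take standard logistic errors, $\beta_0=1$, $W_1=0$ and $\alpha=0.05$. Consider four times the limit of $S_n^{\rm G}(\beta)$. Pairs of censored subjects contribute $0.95^2F_0(-1)/2>0.12$ at every $\beta>0$, and $-0.95^2F_0(1)/2<-0.32$ at every $\beta<0$. All other pairs contribute at most $1-0.95^2<0.1$ in absolute value. Hence the Gehan estimator converges to $0$, although the exact times identify $\beta_0=1$.

\subsection*{Scenario (b): A shape condition is needed}
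Let $x$ equal $0$, $1$, $11$ with probabilities $0.1$, $0.8$, $0.1$. Let $\beta_0=1$ and let $\varepsilon$ be uniform on $[0,0.5]\cup[20,20.5]$. All subjects are seen at log time $0.75$, and those with $x\ne1$ are seen again at $15$. At $\beta=0$ the likelihood factors into two binomial terms, and its maximizer takes the values $1/20$ and $11/30$ at the two visits. This gives $S(0)=19/240$, so $(0-\beta_0)S(0)<0$ and \eqref{eq:star} fails. By continuity it still fails after a small normal component is added to $f_0$, which makes all cell probabilities positive.

\subsection*{Scenario (c): A high-dimensional design}
Let the coordinates of $x$ be independent, centered and uniformly bounded, with Fisher information for location at most $I_x$. Let the visits be independent of $x$ and bounded, with gaps bounded below and densities as in (A5). Then $W_1$ has finite Fisher information $I_W$. Let $f_0$ be positive and log-concave, and let $\|\beta_0\|_1$ be bounded. Conditions (A1)--(A3) and (A5) hold uniformly in $p$. For (A4), put $\theta=\beta-\beta_0$ and $Z=W_1-x^T\beta$. Since $f_0$ is bounded below on the range of $W_1-x^T\beta_0=Z+x^T\theta$,
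$$d^2(\beta,G)\ge2\lp\,E\var\{F_0(Z+x^T\theta)\mid Z\}\ge c'E\var(x^T\theta\mid Z)\ge\frac{c'\|\theta\|^2}{I_x+r_0^2I_W}.$$
The last step is the van Trees inequality \citep{GL95}, with $x$ in the role of the parameter.

\section{Conclusions}\label{sec4}

Under interval censoring, the convex pairwise criteria of right-censored rank regression lose their validity. For log-concave errors, inequality \eqref{eq:star} takes the place of convexity. It excludes spurious roots, makes a simple iteration converge from any start, and forces the slope matrix to be nonsingular.

The results have several limits. Log-concavity is stronger than an unspecified error law, and Scenario (b) shows that it cannot simply be deleted. The sample results use the separation condition (A2), although Theorem~\ref{thm2} does not. The admissible values of $\eta$, $m$ and $L$ depend on unknown constants, and we have not studied data-driven choices or run simulations. Clustered data, and schemes such as double censoring in which exact observation depends on the event time, are not covered.

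\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\section*{Supplementary materials}
\setcounter{subsection}{0}

We write $\Pn$ and $P$ for the empirical and true laws of $O$, and $\theta=\beta-\beta_0$. For one subject put
$$t_k=W_k-x^T\beta_0,\qquad y_k=F_0(t_k),\qquad a_k=G(W_k-x^T\beta),\qquad e_k=a_k-y_k .$$
The symbol $\nabla$ denotes the increment over a cell, and $\pi_k=\nabla y_k=y_k-y_{k-1}$. Subscripts $u$ and $v$, or an increment without a subscript, refer to the observed cell. Constants $C$ and $c'$ may change from line to line. Suprema are taken in outer probability where necessary. We often use
\begin{equation}\label{eq:tele}
\frac{\nabla\phi(a)}{\nabla a}=1-a_u-a_v,\qquad\sum_k\pi_k(1-y_{k-1}-y_k)=\sum_k\nabla\phi(y)_k=0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

(a) Take independent subjects from the groups $x=1$ and $x=0$. The function $S_n^{\rm G}$ is nondecreasing and bounded by one. It converges pointwise to
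$$S^{\rm G}(\beta)=\tfrac14\big[P\{v^{(1)}(\beta)<u^{(0)}(\beta)\}-P\{v^{(0)}(\beta)<u^{(1)}(\beta)\}\big].$$
At $\beta_0$, two exact subjects contribute zero by symmetry. A censored subject lies below an exact one with probability $\sum_k\pi_k(1-y_k)$, and above it with probability $\sum_k\pi_ky_{k-1}$. These are equal by \eqref{eq:tele}. Two censored subjects can be ordered in only one direction, because $t_1^{(1)}<t_1^{(0)}$. Hence
$$S^{\rm G}(\beta_0)=\tfrac14(1-\alpha)^2E\{F_0(t_1)\mid x=1\}\,E\{1-F_0(t_1)\mid x=0\}>0 .$$
Ties between the groups have probability zero at $\beta_0$, so $S^{\rm G}$ is continuous there. Choose $\beta'<\beta''<\beta^*<\beta_0$ with $S^{\rm G}(\beta')>0$. By monotonicity and $\Sigma\to0$, both $S_n^{\rm G}$ and its smoothed version are at least $S^{\rm G}(\beta')-o_P(1)$ on $[\beta'',\infty)$. This proves (a).

(b) Write $O=(x,W_1,\sigma)$ with $\sigma=I(\log T\le W_1)$. By Fubini's theorem, for almost every $\beta_0$ the derivative $\dot h(\beta_0;\cdot)$ exists almost everywhere. Fix such a $\beta_0$. Dominated convergence gives $E\dot h=0$. That is, $\int H_F\,g^{\otimes r}=0$ for every admissible design density $g$ and error distribution $F$, where
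$$H_F=\sum_{\sigma\in\{0,1\}^r}\dot h(\beta_0;O_1,\dots,O_r)\prod_{i=1}^rF(c_i)^{\sigma_i}\{1-F(c_i)\}^{1-\sigma_i},\qquad c_i=W_{1i}-x_i\beta_0 .$$
Take $g\propto g_0+\sum_{i=1}^r\tau_ig_i$, with $g_0$ admissible, $\tau_i\ge0$, and $g_i\ge0$ smooth and compactly supported. The coefficient of $\tau_1\cdots\tau_r$ gives $\int H_F\,g_1\otimes\dots\otimes g_r=0$. So $H_F=0$ almost everywhere, simultaneously for any countable family of $F$.

Fix one smooth bump function for each interval with rational endpoints. Use the family $F=\Phi+\sum_{i=1}^r\vartheta_ib_i$, where $\Phi$ is the normal distribution function, the $b_i$ are such bumps, and the $\vartheta_i$ are rationals small enough that $F'$ is positive and log-concave. If the $c_i$ are distinct, the vectors $(F(c_1),\dots,F(c_r))$ are dense in an open set. The $2^r$ products in $H_F$ are linearly independent polynomials, so all their coefficients vanish. Thus $\dot h=0$ for almost all $(\beta_0,O_1,\dots,O_r)$. Since $h$ is Lipschitz in $\beta$, (b) follows. \qed

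\subsection{The path inequality and the proof of Theorem \ref{thm2}}

Let $q=F_0^{-1}$, so that $q'=1/\lambda$. Since $\lambda'=(\log f_0)'\circ q$, log-concavity means that $\lambda$ is concave on $(0,1)$. In particular,
\begin{equation}\label{eq:lam}
\lambda(a)\ge2\lambda(1/2)\min(a,1-a)\ge2\lambda(1/2)\phi(a),
\end{equation}
so $q$ grows at most logarithmically at $0$ and $1$. Define
$$\chi(t,a)=\phi(a)\{t-q(a)\}\quad(0<a<1),\qquad\chi(t,0)=\chi(t,1)=0 .$$
For a cell with $\nabla a_k>0$, let
$$R_k=\frac{\chi(t_k,a_k)-\chi(t_{k-1},a_{k-1})}{a_k-a_{k-1}},$$
and let $R$ be its value on the observed cell. The next lemma is the core of the paper. Its proof subtracts a total derivative, as in Hilbert's invariant integral in the calculus of variations.

\begin{lemma}\label{lem:path}
Let $f_0$ be log-concave, $0=y_0<\dots<y_{K+1}=1$, $0=a_0<\dots<a_{K+1}=1$, and $t_k=q(y_k)$ for $1\le k\le K$. Then
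$$\sum_{k=1}^{K+1}\pi_kR_k\ge\frac1{6\|f_0\|_\infty}\sum_{k=1}^{K+1}\pi_k(e_{k-1}^2+e_k^2).$$
\end{lemma}

\begin{proof}
Let $y=y(a)$ be the piecewise linear function with $y(a_k)=y_k$. Put
$$w(a)=q(y)-q(a),\qquad B(a)=\int_a^{y}\{q(r)-q(a)\}\,dr,\qquad\Xi(a)=\phi'(a)B(a)+\frac{\phi(a)(y-a)}{\lambda(a)} .$$
Near $0$ the ratio $y/a$ is constant, and near $1$ the ratio $(1-y)/(1-a)$ is constant. By \eqref{eq:lam}, $w$ is therefore bounded. As $|B|\le|y-a||w|$, both $\phi w$ and $\Xi$ tend to zero at $0$ and $1$. On the $k$th segment $y'=\pi_k/\nabla a_k$, so
$$\sum_k\pi_kR_k=\int_0^1y'(\phi w)'\,da=\int_0^1\{y'(\phi w)'-\Xi'\}\,da,$$
where the integrals are limits over compact subintervals. Almost everywhere,
$$w'=\frac{y'}{\lambda(y)}-\frac1{\lambda(a)},\qquad B'=wy'-\frac{y-a}{\lambda(a)},$$
and hence
$$\Xi'=\phi''B+\phi'wy'+\frac{\phi\,(y'-1)}{\lambda(a)}-\frac{\phi\,(y-a)\lambda'(a)}{\lambda(a)^2}.$$
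Subtracting and completing the square gives
\begin{equation}\label{eq:id}
y'(\phi w)'-\Xi'=-\phi''B+\phi\,\lambda(y)\,(w')^2+\frac{\phi}{\lambda(a)^2}\big\{\lambda(a)+\lambda'(a)(y-a)-\lambda(y)\big\}.
\end{equation}
The second term is nonnegative. So is the third, because $\lambda$ is concave. Also $-\phi''=2$, and $B\ge(y-a)^2/(2\|f_0\|_\infty)$ because $q'\ge1/\|f_0\|_\infty$. Finally, $\int_0^1(y-a)^2(y'-1)\,da=0$, so
$$\int_0^1(y-a)^2da=\int_0^1(y-a)^2y'\,da=\sum_k\pi_k\frac{e_{k-1}^2+e_{k-1}e_k+e_k^2}3\ge\frac16\sum_k\pi_k(e_{k-1}^2+e_k^2).$$
This proves the lemma.
\end{proof}

The second ingredient links $R$ to the rank statistic through the optimality of Turnbull's estimator.

\begin{lemma}\label{lem:opt}
Let $f_0$ be log-concave. Let $Q$ be any law of $O$ under which $x$ and the finite endpoints are bounded. Suppose that $G$ maximizes $Q\log\nabla a$ over $\cG$ at $\beta$, with a finite maximum. Then
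$$\theta^TQ\{x(1-a_u-a_v)\}\ge QR .$$
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:chi}
\partial_a\chi(t,a)=(1-2a)\{t-q(a)\}-\phi(a)/\lambda(a).
\end{equation}
Since $(1-2a)\{q(1/2)-q(a)\}\ge0$, \eqref{eq:lam} gives $\partial_a\chi\ge-C$ for $t$ in a bounded interval containing the finite residual endpoints. There, $a+\chi(t,a)/C$ is nondecreasing in both arguments and fixes $a=0$ and $a=1$. So $H(t)=G(t)+\chi\{t,G(t)\}/C$ extends to an element of $\cG$. Comparing $G$ with $(1-\tau)G+\tau H$ gives
$$\tau^{-1}Q\log\{1+\tau(\nabla H/\nabla G-1)\}\le0 .$$
Let $\tau\downarrow0$. By monotone convergence,
$$Q\,\frac{\chi\{v(\beta),a_v\}-\chi\{u(\beta),a_u\}}{a_v-a_u}\le0 .$$
Now $\chi(t+x^T\theta,a)=\chi(t,a)+\phi(a)x^T\theta$. By \eqref{eq:tele}, the last integrand equals $R-x^T\theta(1-a_u-a_v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For the logistic distribution function $G$ we have $\nabla a_k\ge c'\pi_k$. Its expected log likelihood is thus at least $\log c'-E\log(K+1)>-\infty$. A maximizer $F_\beta$ exists by Helly's theorem and Fatou's lemma. The maximum is finite and every $\pi_k$ is positive, so $\nabla a_k>0$ for all $k$ almost surely. Given the covariates and the visits, $R$ has mean $\sum_k\pi_kR_k$. Apply Lemma~\ref{lem:opt} with $Q=P$, and then Lemma~\ref{lem:path}.
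\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Under (A2), $K\le1/\lp$ and every finite $t_k$ lies in $\cT=[q(\lp),q(1-\lp)]$. The law of the data depends on $F_0$ only through its values on $\cT$. We may therefore keep those values and replace $\lambda$ on $[0,\lp]$ and $[1-\lp,1]$ by the chords to $(0,0)$ and $(1,0)$. This preserves concavity and does not increase $\|f_0\|_\infty$. We make this replacement for the rest of the paper. Then $q(0+)=-\infty$, $q(1-)=\infty$, $f_0$ is Lipschitz, and $\lambda$ is $(\|f_0\|_\infty/\lp)$-Lipschitz.

The function $R$ is unbounded, so we truncate it. Let $\Theta(a)=\int_0^a\{1+|q(r)|\}dr$, which is bounded and increasing.

\begin{lemma}\label{lem:trunc}
Assume (A1) and (A2). For a large constant $R^*$, let $\bar R=\min(R,R^*)$, with $\bar R=R^*$ when $\nabla a=0$. Then $\bar R$ is uniformly bounded and uniformly Lipschitz in $(\Theta(a_u),\Theta(a_v))$. Moreover,
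$$|\bar R|\le C(|e_u|+|e_v|),\qquad P\bar R\ge c'd^2(\beta,G).$$
\end{lemma}

\begin{proof}
For a bounded cell,
$$R_k=\frac1{\nabla a_k}\int_{a_{k-1}}^{a_k}\partial_a\chi(t_k,a)\,da+\frac{\phi(a_{k-1})\nabla t_k}{\nabla a_k},\qquad\nabla t_k\ge\lp/\|f_0\|_\infty .$$
For an unbounded cell only the first term appears, evaluated at the finite endpoint. By \eqref{eq:chi}, $\partial_a\chi$ is bounded below and tends to $+\infty$ as $a\to0$ or $a\to1$, uniformly on $\cT$. Hence $R\ge-C_2$ for a constant $C_2$. Also $R\to\infty$ uniformly as $\nabla a\to0$: the first term is large when $a_{k-1}$ is near $0$ or $1$, and the second is large otherwise.

Take $R^*=(1+C_2)/\lp$. For some $\tau>0$, $\bar R=R^*$ on $\{\nabla a\le\tau\}$. On $\{\nabla a\ge\tau\}$, $\bar R$ is Lipschitz in the $\Theta$ coordinates, since $|\partial_a\chi|\le C\Theta'$. It is therefore Lipschitz everywhere. It vanishes at $a=y$, and $|\Theta(a)-\Theta(y)|\le C|a-y|$ for $y\in[\lp,1-\lp]$. This gives the bound on $|\bar R|$.

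If no cell of a subject is truncated, Lemma~\ref{lem:path} bounds $\sum_k\pi_k\bar R_k$ from below. Otherwise
$$\sum_k\pi_k\bar R_k\ge\lp R^*-C_2=1\ge\tfrac12\sum_k\pi_k(e_{k-1}^2+e_k^2).$$
Taking expectations completes the proof.
\end{proof}

The next lemma is a standard localization argument, included for completeness.

\begin{lemma}\label{lem:ep}
Let $\mathcal F$ be a class of functions bounded by $B_0$. Suppose that, for every sample and every $r>0$, its $L^2(\Pn)$ entropy at radius $r$ is at most $B_0(D+1/r)$, where $D\ge1$. Put $\epsilon^2=D/n+n^{-2/3}$.
\begin{enumerate}[label=(\roman*)]
\item For $b>0$ and $M\ge1$, with probability at least $1-C(B_0,b)/M$,
$$|(\Pn-P)f|\le bPf^2+M^2\epsilon^2\quad\text{for all }f\in\mathcal F.$$
\item If $D=1$ and $r_n\to0$, then $\sup_{Pf^2\le r_n^2}|(\Pn-P)f|=o_P(n^{-1/2})$. The class may depend on $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
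Let $\mathcal R(r)$ be the expected supremum of the absolute Rademacher average over $\{f:Pf^2\le r^2\}$. By symmetrization and contraction, the expected supremum of $\Pn f^2$ over this set is at most $\bar r^2=r^2+CB_0\mathcal R(r)$. Dudley's bound and Jensen's inequality give
$$\mathcal R(r)\le Cn^{-1/2}\big(\bar r\sqrt D+\sqrt{\bar r}\big).$$
For $D=1$ this first gives $\mathcal R(r_n)=O(n^{-1/2})$, hence $\bar r\to0$, and hence (ii).

For $r\ge\epsilon$ it gives $\mathcal R(r)\le C\epsilon\bar r$, so $\mathcal R(r)\le C\epsilon r$. Put $r_j=2^jM\epsilon$. Split $\mathcal F$ into $\{Pf^2\le r_0^2\}$ and the shells $\{r_{j-1}^2<Pf^2\le r_j^2\}$, $j\ge1$. By symmetrization and Markov's inequality, (i) fails on the $j$th set with probability at most $C\mathcal R(r_j)/r_j^2\le C2^{-j}/M$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
Fix a sample. The weak ordering of the finite residual endpoints is determined by the signs of at most $2n^2$ affine functions of $\beta$. So at most $\binom pm(4n^2+1)^m$ orderings occur over $\mathbb B_m$. For each ordering, the values of $\Theta\circ G$ form a bounded monotone sequence. Such sequences have entropy at most $C/r$ in normalized Euclidean norm \citep[Theorem 2.7.5]{VW96}. Lemma~\ref{lem:ep} therefore applies, with $D=m\log(np)$, to the classes $\{\bar R\}$ and $\{e_u^2+e_v^2\}$ indexed by $(\beta,G)\in\mathbb B_m\times\cG$. By Lemma~\ref{lem:trunc}, with probability at least $1-C/M$,
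\begin{equation}\label{eq:emp}
\Pn\bar R\ge c'd^2(\beta,G)-\delta^2,\qquad\Pn(e_u^2+e_v^2)\le2d^2(\beta,G)+\delta^2
\end{equation}
for all such $(\beta,G)$. Take $G=\hat F_\beta$ and $d=d(\beta,\hat F_\beta)$. Lemma~\ref{lem:opt} with $Q=\Pn$ gives
\begin{equation}\label{eq:basic}
\theta^TS_n(\beta)\ge\Pn R\ge\Pn\bar R\ge c'd^2-\delta^2 .
\end{equation}
With (A4), this is the first claim.

Next, $S_n(\beta)=\Pn x(1-y_u-y_v)-\Pn x(e_u+e_v)$. The first term is an average of bounded vectors with mean zero, by \eqref{eq:tele}. Its largest coordinate has expected size at most $C\{\log(2p)/n\}^{1/2}$. So, with probability at least $1-C/M$, its norm on every $J$ with $|J|\le3m$ is at most $\delta$.

By (A3), $P\{\Pn(x^T\vartheta)^2>C\}\le2^ne^{-nC/C_0^2}$ for each unit vector $\vartheta$. Since $m\log(np)\le n$, a union bound over $1/2$-nets on each support shows that $\Pn(x^T\vartheta)^2\le C$ for all $3m$-sparse unit vectors, with probability at least $1-e^{-n}\ge1-1/M$. The Cauchy--Schwarz inequality and \eqref{eq:emp} now give $\|S_n(\beta)_J\|\le C(d+\delta)$.

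Taking $J$ to be the support of $\theta$ in \eqref{eq:basic} yields $c'd^2\le C\|\theta\|(d+\delta)+\delta^2$. Hence $d\le C(\|\theta\|+\delta)$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
We use an enlarged working sparsity, as in \citet{JTK14}. Let $\beta=\beta^{(j)}$. Let $J$ be the union of $\cS$, the support of $\beta$, and the set $J'$ of the $m$ coordinates kept at the next step. Let $b$ equal $\beta-\eta S_n(\beta)$ on $J$ and zero elsewhere. By (a),
$$\|b-\beta_0\|^2\le(1-2c\eta+2C_1^2\eta^2)\|\theta\|^2+C_\eta\delta^2\le(1-c\eta)\|\theta\|^2+C_\eta\delta^2 .$$
If $m=p$, thresholding has no effect. Otherwise, each entry of $b$ on $\cS\setminus J'$ is no larger in size than each entry on $J'\setminus\cS$. The latter set has at least $m-s$ elements, so
$$\|b_{\cS\setminus J'}\|^2\le\frac s{m-s}\|b_{J'\setminus\cS}\|^2\le(c\eta/4)^2\|b-\beta_0\|^2 .$$
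Thus $\|b_{J'}-\beta_0\|\le(1+c\eta/4)\|b-\beta_0\|$. The projection $\Pi$ preserves sparsity and does not increase the distance to $\beta_0$. Hence $\|\beta^{(j+1)}-\beta_0\|\le(1-c\eta/4)\|\theta\|+C_\eta\delta$. Iterating proves (b).
\end{proof}

\subsection{A uniform linear expansion}

In this subsection $x=x_\cS$, the dimension is fixed, and (A1)--(A5) hold. Take $L\ge\max(1,\|f_0\|_\infty/\lp)$, so that $\phi,\lambda\in\cL$. Put $A_\psi=E\,\xi_\psi\xi_\lambda^T$.

\begin{lemma}\label{lem:lin}
For every fixed $M'$, uniformly over $\psi\in\cL$ and $\|\theta\|\le M'n^{-1/3}$,
$$S_n(\beta_0+\theta;\psi)=\Pn\xi_\psi+A_\psi\theta+o_P(n^{-1/2}).$$
Moreover, $P\xi_\psi=0$, the map $\psi\mapsto\xi_\psi$ is linear, and $\|\xi_\psi\|_\infty\le C\|\psi\|_\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the projection.} Let $\mu$ be Lebesgue measure on $\cT$ plus unit masses at $\pm\infty$. Define $g$ by
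$$E\Big[\sum_{k=1}^K\{h(t_k,t_{k-1})+h(t_k,t_{k+1})\}\,\Big|\,x\Big]=\iint h(t,t')\,g(t,t'\mid x)\,\mu(dt')\,dt$$
for bounded $h$. By (A5), $\sqrt g$ is uniformly Lipschitz in $t\in\re$. It vanishes for $t\notin\cT$, and so it is bounded. Put
$$\omega=\frac{g}{\max\{|F_0(t)-F_0(t')|,\lp\}},\qquad\nu(t\mid x)=\int g\,d\mu,\qquad D(t\mid x)=\int\omega\,d\mu .$$
Let $\nu(t)$ and $D(t)$ be their means over $x$, so that $\nu\le D\le\nu/\lp$.

For bounded functions $h(t,x)$ and $\zeta(t,x)$ that vanish at $t=\pm\infty$, summation by parts gives
\begin{equation}\label{eq:parts}
E\sum_k\frac{\nabla h_k\nabla\zeta_k}{\pi_k}=E\int h(t,x)\rho(t\mid x)\,dt,\qquad\rho(t\mid x)=\int\omega\,\{\zeta(t,x)-\zeta(t',x)\}\,\mu(dt').
\end{equation}
We take $\zeta(t,x)=x\psi\{F_0(t)\}-\gamma(t)$, and look for a bounded $\gamma$ with $E\rho(t\mid x)=0$ for all $t$.

Let $\cK h(t)=D(t)^{-1}E\int\omega\,h(t')\,\mu(dt')$ on $\{\nu>0\}$, and let $\cK h=0$ elsewhere, including at $\pm\infty$. The equation for $\gamma$ has the form $\gamma=\cK\gamma+b_\psi$, where $b_\psi$ is linear in $\psi$, vanishes off $\{\nu>0\}$, and satisfies $\|b_\psi\|_\infty\le C\|\psi\|_\infty$. Put $\Omega=\phi\circ F_0$. By \eqref{eq:tele},
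$$\frac{\Omega(t_k)-\Omega(t_{k-1})}{\pi_k}+\frac{\Omega(t_k)-\Omega(t_{k+1})}{\pi_{k+1}}=\pi_k+\pi_{k+1}\ge2\lp .$$
Hence $D(\Omega-\cK\Omega)\ge\lp\nu$ almost everywhere, and everywhere by continuity. As $\Omega\le1/4$, this gives $\cK\Omega\le(1-4\lp^2)\Omega$. The operator $\cK$ is positive and $\Omega\ge\lp/2$ on $\cT$. So $\gamma=\sum_{j\ge0}\cK^jb_\psi$ is a solution. It is linear in $\psi$, and $\|\gamma\|_\infty\le C\|\psi\|_\infty$.

The scores for $F_0$ are $\nabla h/\nabla y$, where $h(t)=\int_{-\infty}^tb\,dF_0$ for a bounded $b$ with mean zero. Every smooth function on $\cT$ is the restriction of such an $h$, so the closed span of the scores contains the coordinates of $\nabla\gamma/\nabla y$. By \eqref{eq:parts}, $\nabla\zeta/\nabla y$ is orthogonal to that span. Therefore $\xi_\psi=\nabla\zeta/\nabla y$, which has mean zero by telescoping. This proves the last sentence of the lemma. The score for $\beta$ is $-x\nabla\lambda(y)/\nabla y$, so the efficient score is $-\xi_\lambda$.

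\emph{Step 2: regularity.} Write $\rho(t\mid x)=Z(t\mid x)-\gamma(t)D(t\mid x)$. If $t$ changes by at most $r$, then $g$ and $\omega$ change by at most $C(r\sqrt g+r^2)$. Consequently $Z(t\mid x)$ and $D(t\mid x)$ change by at most $C\{r\sqrt{\nu(t\mid x)}+r^2\}$. Since $EZ(t\mid x)=\gamma(t)D(t)$ for all $t$, we have, for $|z|\le r$,
$$D(t)\{\gamma(t+z)-\gamma(t)\}=E\{Z(t+z\mid x)-Z(t\mid x)\}-\gamma(t+z)\{D(t+z)-D(t)\}.$$
The right side is at most $C\{r\sqrt{\nu(t)}+r^2\}$ in norm. Use this when $r\le\sqrt{\nu(t)}$, and the boundedness of $\gamma$ otherwise. We obtain
\begin{equation}\label{eq:mod}
\sqrt{\nu(t)}\sup_{|z|\le r}\|\gamma(t+z)-\gamma(t)\|\le Cr,\qquad E\sup_{|z|\le r}\|\rho(t+z\mid x)-\rho(t\mid x)\|\le C\{r\sqrt{\nu(t)}+r^2\}.
\end{equation}

For $\Lambda\ge1$, define $\gamma^\Lambda$ on $[0,1]$ as follows. It equals $\gamma\circ q$ on the compact set $F_0(\{\nu\ge\Lambda^{-2}\})$, is zero at $0$ and $1$, and is linear on the remaining intervals. It is linear in $\psi$ and bounded by $C\|\psi\|_\infty$. By \eqref{eq:mod}, it is $C\Lambda$-Lipschitz. As $\Lambda\to\infty$, uniformly over $\cL$,
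\begin{equation}\label{eq:approx}
\int\|\gamma^\Lambda\circ F_0-\gamma\|^2\nu\,dt\le C\Lambda^{-2}\,\mathrm{Leb}\{0<\nu<\Lambda^{-2}\}=o(\Lambda^{-2}).
\end{equation}

\emph{Step 3: the empirical part.} Take $G=\hat F_\beta$ and $\Lambda=\iota n^{1/6}$ for a fixed $\iota>0$. The $O_P$ bounds below do not depend on $\iota$. By Theorem~\ref{thm3} and \eqref{eq:emp}, both $d^2=d^2(\beta,G)$ and $\Pn(e_u^2+e_v^2)$ are uniformly $O_P(n^{-2/3})$.

We perturb $G$ by a function of itself, a device used by \citet{H96}. For each coordinate $l$ and small $\tau$ of either sign, $G+\tau\gamma_l^\Lambda(G)$ belongs to $\cG$. Hence $\Pn\{\nabla\gamma^\Lambda(a)/\nabla a\}=0$. Put $\zeta^\Lambda(a)=x\psi(a)-\gamma^\Lambda(a)$ and
$$\ell(a)=\frac{\nabla\zeta^\Lambda(a)}{\max(\nabla a,\lp/2)} .$$
The event $\nabla a<\lp/2$ forces $|e_u|+|e_v|\ge\lp/2$. Therefore
$$S_n(\beta;\psi)=\Pn\{\nabla\zeta^\Lambda(a)/\nabla a\}=\Pn\ell(a)+\Lambda\,O_P(n^{-2/3}).$$

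The functions $\{\ell(a)-\ell(y)\}/\Lambda$ are bounded by $C(|e_u|+|e_v|)$. They are uniformly Lipschitz in $(a_u,a_v)$, and in $(\psi,\gamma^\Lambda/\Lambda)$ for the supremum norm. Bounded Lipschitz functions on $[0,1]$ have entropy $O(1/r)$ in that norm \citep[Theorem 2.7.1]{VW96}. So Lemma~\ref{lem:ep}(i) applies as before, and gives
$$(\Pn-P)\{\ell(a)-\ell(y)\}=\Lambda\,O_P(n^{-2/3}).$$
Also $P\ell(y)=0$ by telescoping. The map $\psi\mapsto\ell(y)-\xi_\psi$ is linear and uniformly bounded for the supremum norms. Lemma~\ref{lem:ep}(ii) and \eqref{eq:approx} give $\Pn\ell(y)=\Pn\xi_\psi+o_P(n^{-1/2})$. Thus
\begin{equation}\label{eq:step3}
S_n(\beta;\psi)=\Pn\xi_\psi+P\ell(a)+\Lambda\,O_P(n^{-2/3})+o_P(n^{-1/2}).
\end{equation}

\emph{Step 4: the mean.} Put $b_k=\max(\nabla a_k,\lp/2)$. Since $\sum_k\nabla\zeta^\Lambda(a)_k=0$,
$$P\ell(a)=E\sum_k(\pi_k-b_k)\,\frac{\nabla\zeta^\Lambda(a)_k}{b_k}.$$
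Here $\pi_k-b_k=-\nabla e_k+O\{(\nabla e_k)^2\}$. The fraction is bounded, and differs from $\nabla\zeta^\Lambda(y)_k/\pi_k$ by at most $C\Lambda(|e_{k-1}|+|e_k|)$. By \eqref{eq:approx} and \eqref{eq:parts}, with $z=x^T\theta$,
$$P\ell(a)=-E\int\{G(t-z)-F_0(t)\}\rho(t\mid x)\,dt+O(\Lambda d^2)+d\cdot o(\Lambda^{-1}).$$
Let $\Delta=G-F_0$, and write
$$G(t-z)-F_0(t)=\{F_0(t-z)-F_0(t)\}+\Delta(t)+\{\Delta(t-z)-\Delta(t)\}.$$
The first term is $-zf_0(t)+O(z^2)$. By \eqref{eq:parts} and the orthogonality in Step~1, it contributes $A_\psi\theta+O(\|\theta\|^2)$ to $P\ell(a)$. The second contributes zero, since $E\rho(t\mid x)=0$. For the third, a change of variables and \eqref{eq:mod} give
$$\Big\|E\int\Delta(t)\{\rho(t+z\mid x)-\rho(t\mid x)\}\,dt\Big\|\le C\|\theta\|\Big(\int\Delta^2\nu\Big)^{1/2}+C\|\theta\|^2,$$
because the integrand vanishes outside a bounded interval. Finally, $\nu(t\mid x)\le2\nu(t+z\mid x)+Cz^2$ and $\Delta(t_k-z)=e_k+O(|z|)$. Hence
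\begin{equation}\label{eq:L2}
\int\Delta^2\nu\le4E\sum_{k=1}^K\Delta^2(t_k-z)+C\|\theta\|^2\le C(d^2+\|\theta\|^2)=O_P(n^{-2/3}).
\end{equation}
Substituting in \eqref{eq:step3}, the total remainder is $\iota\,O_P(n^{-1/2})+o_P(n^{-1/2})$. Since $\iota$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

(a) Theorem~\ref{thm3}(b) gives $\|\beta^{(N)}-\beta_0\|=O_P(\epsilon_n)=o_P(\tau_n)$. The nonzero coefficients are fixed and $\tau_n\to0$, so $P(\hat\cS=\cS)\to1$.

It now suffices to analyze the refit on the fixed set $\cS$. Conditions (A1)--(A4) hold in that model with $p=m=s$ and the same constants, and there $\epsilon_n^2/n^{-2/3}\to1$.

(b) Fix $M$ so large that the event in Theorem~\ref{thm3} has probability at least $1/2$. For a unit vector $\vartheta$, apply Theorem~\ref{thm3}(a) and Lemma~\ref{lem:lin} at $\theta=M'n^{-1/3}\vartheta$. Letting $n\to\infty$ gives
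$$\vartheta^TA\vartheta\ge c-(M/M')^2,\qquad\|A\vartheta\|\le C_1(1+M/M').$$
Letting $M'\to\infty$ gives $\vartheta^TA\vartheta\ge c$ and $\|A\|\le C_1$. So $A$ is nonsingular and $\|I_s-\eta A\|\le1-c\eta/4$. If $\mathcal I\vartheta=0$, then $\xi_\lambda^T\vartheta=0$ almost surely and $A\vartheta=0$. Hence $\mathcal I$ is nonsingular too.

Put $\theta^{(j)}=\beta^{(j)}-\beta_0$. Since $(1-c\eta/4)^{N/2}\le1/n$, Theorem~\ref{thm3} shows that $\theta^{(j)}$ and $S_n(\beta^{(j)})$ are $O_P(n^{-1/3})$, uniformly over $j\ge N/2$. With probability tending to one, $\Pi$ is inactive at these steps. Lemma~\ref{lem:lin} then gives, uniformly over these $j$,
$$\theta^{(j+1)}+A^{-1}\Pn\xi_\phi=(I_s-\eta A)(\theta^{(j)}+A^{-1}\Pn\xi_\phi)+o_P(n^{-1/2}).$$
Summing the geometric series yields $\hat\beta-\beta_0=-A^{-1}\Pn\xi_\phi+o_P(n^{-1/2})$. The central limit theorem proves (b).

(c) Take $G=\hat F_{\hat\beta}$ and $\Delta=G-F_0$. If $|\Delta(t)|=r$, monotonicity of $G$ gives $|\Delta|\ge r/2$ on an adjacent interval of length $r/(2\|f_0\|_\infty)$. By \eqref{eq:L2}, $\Delta$ is therefore $O_P(n^{-2/9})=o_P(h_n)$, uniformly on compact subsets of the open set $\{\nu>0\}$. So $\hat f\to_Pf_0$ uniformly on those subsets. The finite $t_k$ lie in $\{\nu>0\}$ almost surely, and $\hat f$ is bounded. It follows that the least-squares criterion, divided by $n$, is $o_P(1)$ at $\lambda\in\cL$, and hence also at $\hat\psi$. By the triangle inequality,
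$$\Pn\{(\hat\psi-\lambda)^2(a_u)+(\hat\psi-\lambda)^2(a_v)\}=o_P(1).$$
The Lipschitz property and \eqref{eq:emp} allow $a$ to be replaced by $y$. Compactness of $\cL$ in the supremum norm allows $\Pn$ to be replaced by $P$. Since $\xi_\psi$ is a projection residual, (A2) gives $P\|\xi_{\hat\psi}-\xi_\lambda\|^2=o_P(1)$.

Consequently $A_{\hat\psi}\to_P\mathcal I$, and Lemma~\ref{lem:ep}(ii) gives $\Pn\xi_{\hat\psi}=\Pn\xi_\lambda+o_P(n^{-1/2})$. Lemma~\ref{lem:lin} now shows that $\hat A\to_P\mathcal I$ and
$$S_n(\hat\beta;\hat\psi)=\Pn\xi_\lambda+\mathcal I(\hat\beta-\beta_0)+o_P(n^{-1/2}).$$
Thus $\tilde\beta-\beta_0=-\mathcal I^{-1}\Pn\xi_\lambda+o_P(n^{-1/2})$, which proves (c). \qed

\end{document}
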